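\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{exam}{Example}
\newenvironment{dem}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Exact and converse versions of minimax theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a real-valued function on a product $A\times B$ of convex subsets of locally convex spaces, upper semicontinuous in the first variable and lower semicontinuous in the second. We determine when the minimax equality holds for every linear perturbation of $f$ on every product of compact convex subsets. This happens exactly when concavity in the first variable and convexity in the second fail only along segments on which the two variables decouple. When there are no such segments, the convexity hypotheses of the classical minimax theorem are therefore necessary. We also prove a converse of Sion's theorem, with no perturbations, which covers generic smooth functions and all analytic functions outside an explicit degenerate class. Consequences are drawn for Lagrangian duality and for Moreau's biconjugate identity.
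\end{abstract}

\section{Introduction}

Let $A$ and $B$ be nonempty convex subsets of locally convex spaces $X$ and $Y$, and let $f:A\times B\to\R$ be such that
\begin{equation}\label{sc}
\text{each } f(\cdot,y)\text{ is upper semicontinuous and each } f(x,\cdot)\text{ is lower semicontinuous.}
\end{equation}
The theorem of von Neumann, Kneser and Fan (\cite{VN,Kn,Fa}) gives the minimax equality when $f$ is concave-convex and one of the two sets is compact. Concavity and convexity survive restrictions and the addition of linear terms, so the theorem actually gives
\begin{equation}\label{mm}
\sup_{x\in P}\inf_{y\in Q}\{f(x,y)-\langle x^*,x\rangle-\langle y^*,y\rangle\}
=\inf_{y\in Q}\sup_{x\in P}\{f(x,y)-\langle x^*,x\rangle-\langle y^*,y\rangle\}
\end{equation}
for all $x^*\in X^*$, $y^*\in Y^*$ and all nonempty convex sets $P\subset A$, $Q\subset B$, one of which is compact. We call $f$ \emph{stable} when this conclusion holds. It is the form needed in conjugate calculus, where the linear terms are the dual variables and the subsets are the constraints.

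Ghitri and Hantoute \cite{GH} asked what remains if convexity is assumed only in part. For $A$ compact and $f(\cdot,y)$ concave and upper semicontinuous, they proved that
\[
\inf_{y\in B}\sup_{x\in A_1}f(x,y)\le\max_{x\in A}\inf_{y\in B}f(x,y),
\qquad A_1:=\{x\in A: f(x,\cdot)\text{ is convex}\}.
\]
They also derived the minimax theorem and Moreau's biconjugate theorem from each other. Their work leads to two questions about the equality itself.

(1) How much convexity does stability require, and where? In particular, at which points does it force a given function to satisfy Moreau's identity?

(2) Without the linear terms, Sion's theorem \cite{Si} gives (\ref{mm}) for quasiconcave-quasiconvex functions. Is that hypothesis necessary?

Two notions are needed for the first answer. A set $C\subset A$ is \emph{neutral} if $f(x,\cdot)-f(x',\cdot)$ is constant on $B$ for all $x,x'\in C$. Equivalently, $f$ is \emph{separable} on $C\times B$, that is, of the form $g(x)+h(y)$. Neutral subsets of $B$ are defined in the same way. A segment $[a,b]$ with $a\neq b$ is a \emph{bridge} of a function $g$ if
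\[
g((1-t)a+tb)<(1-t)g(a)+tg(b)\quad\text{for all }0<t<1 .
\]
An upper semicontinuous function is concave exactly when it has no bridges. Our main results are the following.

\begin{description}
\item[Theorem (see Theorem \ref{main})] A function $f$ satisfying (\ref{sc}) is stable if and only if all the bridges of the functions $f(\cdot,y)$, $y\in B$, and $-f(x,\cdot)$, $x\in A$, are neutral.

\item[Theorem (see Theorem \ref{sion})] Let $A\subset\R^n$ and $B\subset\R^m$ be open, and let $f$ be of class $C^1$ with a saddle point on every product of segments. Then either $f$ is quasiconcave-quasiconvex, or there are nonempty open sets $U\subset A$, $V\subset B$ such that $f$ has a saddle point on $S\times T$ for all nonempty finite sets $S\subset U$, $T\subset V$.
\end{description}

The first theorem requires no smoothness and no restriction on the dimension. Its sufficiency part covers functions none of whose sections is quasiconcave in $x$ or quasiconvex in $y$. Its necessity part is a converse of the classical theorem: on compact sets, every stable function is a concave-convex function plus a separable one. It also shows that the set $A_1$ of a stable function is either empty or all of $A$. The second theorem shows that Sion's hypothesis is necessary for generic smooth functions when $n,m\ge2$, and for every analytic function that satisfies a rank condition at a single point.

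\medskip
\textbf{Example:} Let $\varphi_0,\ldots,\varphi_k:B\to\R$ be lower semicontinuous, with $(\varphi_1,\ldots,\varphi_k)$ constant on no nondegenerate segment. Suppose that the problem
\[
\inf\{\varphi_0(y)-\langle y^*,y\rangle:\ y\in Q,\ \varphi_i(y)\le u_i,\ 1\le i\le k\}
\]
has no Lagrangian duality gap, whatever $y^*$, $u$ and the compact convex set $Q\subset B$. Then all the $\varphi_i$ are convex (Corollary \ref{lag}).
\medskip

Most of the literature concerns sufficient conditions; see the survey \cite{Sim95} and, for topological conditions, \cite{GrH,Ri}. Necessary and sufficient conditions for one fixed minimax problem are given in \cite{RG,Sy}. They involve the optimal values of that problem and do not determine the shape of $f$. A converse concerning the compactness hypothesis is in \cite{Sim72}. The closest converses on convexity that we know are Crouzeix's observation \cite{Cr} that a function on $\R^n$ is convex when all its linear perturbations are quasiconvex, and Whitmeyer's recent characterization \cite{Wh} of the functionals on lotteries for which every finite game has a value. Neither applies here: stability does not imply quasiconvexity, and our function $f$ is given and arbitrary. The use of partial conjugation in minimax theory goes back to \cite{Mo64,Ro64} and is the method of \cite{GH}. The link between minimax gaps and multiple global extrema is a theme of \cite{Ri}. Games in which every finite subgame has a saddle point were studied by Shapley \cite{Sh}.

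Section \ref{s2} collects notation and standard facts. Section \ref{s3} contains the main tool, which concerns a single semicontinuous function. The first theorem and its consequences are proved in Section \ref{s4}, and the second in Section \ref{s5}.

\section{Preliminaries}\label{s2}

The spaces $X$ and $Y$ are real, separated and locally convex, with duals $X^*$ and $Y^*$. We write usc and lsc for upper and lower semicontinuous, and we assume (\ref{sc}) throughout. The roles of the two variables can be exchanged by passing to $(y,x)\mapsto-f(x,y)$. A polytope is the convex hull of a nonempty finite set, and we identify it with a subset of a Euclidean space. A saddle point of $f$ on $P\times Q$ is a pair $(\bar x,\bar y)\in P\times Q$ with $f(x,\bar y)\le f(\bar x,\bar y)\le f(\bar x,y)$ for all $x\in P$, $y\in Q$. For compact $P$ and $Q$, its existence is equivalent to the minimax equality.

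We use the classical minimax theorem in the following form (\cite{Kn,Fa}). If $P$ is compact and convex, $Q$ is convex, and $K:P\times Q\to\R$ is concave and usc in $x$ and convex in $y$, then $\max_P\inf_QK=\inf_Q\max_PK$. If moreover $Q$ is compact and $K$ is lsc in $y$, the saddle points form a product of two nonempty compact convex sets. Sion's theorem \cite{Si} gives the same equality when $K$ is quasiconcave and usc in $x$, and quasiconvex and lsc in $y$.

The concave hull and the \emph{gap} of a real-valued function $g$ on a convex set $P$ are
\[
\cav_Pg(x):=\sup\Big\{\sum_i\lambda_ig(x_i):\ x=\sum_i\lambda_ix_i\Big\},\qquad \delta_Pg:=\cav_Pg-g\ge0,
\]
where the supremum runs over finite convex combinations of points of $P$. Adding an affine function to $g$ changes neither its gap nor its bridges. By definition, $\cav_P$ commutes with non-decreasing pointwise limits.

\begin{lem}\label{hull}
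Let $P$ be a polytope and let $g:P\to\R$ be usc.

$(i)$ The function $\cav_Pg$ is finite, concave and continuous, so $\{\delta_Pg>0\}$ is open in $P$.

$(ii)$ Every $x\in P$ is a convex combination, with positive coefficients, of points $x_i\in P$ such that $\delta_Pg(x_i)=0$ and $\cav_Pg$ is affine on $\co\{x_i\}$.

$(iii)$ If $P$ is a segment, the closure of each component of $\{\delta_Pg>0\}$ is a bridge $[a,b]$ of $g$, on which $\cav_Pg$ is the affine function agreeing with $g$ at $a$ and $b$.
\end{lem}

\begin{dem}
By Carath\'eodory's theorem, $\dim P+2$ points suffice in the definition of $\cav_Pg$. Since $g$ is usc and bounded above, $\sum_i\lambda_ig(x_i)$ is usc in $(\lambda_i,x_i)_i$. Hence the supremum is attained, and $\cav_Pg$ is finite and usc. A finite concave function on a polytope is also lsc (\cite[Theorems 10.2 and 20.5]{Ro70}), which proves $(i)$.

Take an optimal combination for $x$ with positive coefficients. Then $x$ is relatively interior to $S:=\co\{x_i\}$, so $\cav_Pg$ has an affine majorant $\ell$ on $S$ that is exact at $x$. Optimality forces $g(x_i)=\ell(x_i)$, and concavity gives $\cav_Pg=\ell$ on $S$. This is $(ii)$. Assertion $(iii)$ follows from $(i)$ and $(ii)$, since the gap vanishes at the ends of $P$.
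\end{dem}

We also need Moreau's regularization \cite{Mo65}. If $\omega:\R\to\R$ is concave, non-decreasing and $1$-Lipschitz, then
\begin{equation}\label{reg}
\tilde\omega(q):=\max_{s\in\R}\{\omega(q+s)-s^2/2\}=\max_{s\in[0,1]}\{\omega(q+s)-s^2/2\}
\end{equation}
is concave and differentiable, and its derivative is $1$-Lipschitz with values in $[0,1]$.

\section{A propagation principle}\label{s3}

The minimax equality will give us information only about the two ends of a bridge. The next result spreads such information over the whole region where a function lies below its concave hull.

\begin{prop}\label{prop}
Let $P$ be a polytope, let $g:P\to\R$ be usc, and put $N:=\{\delta_Pg>0\}$. Suppose that $m:P\to\R$ satisfies the following conditions:

$(i)$ $m(a)=m(b)$ for every bridge $[a,b]$ of $g$.

$(ii)$ $m(z_k)\to m(z)$ whenever $z_k\to z$ and $g(z_k)\to g(z)$.

\noindent Then $m$ is locally constant on $N$. Moreover, $m(a)=m(x)$ whenever $a\ne x$ and $[x,a)\subset N$.
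\end{prop}

\begin{dem}
Fix $x_0\in N$. Choose $\rho>0$ such that all points of $P$ within distance $3\rho$ of $x_0$ lie in $N$, and $r_0>0$ such that $\max_Pg-g(x_0)\le r_0\rho^2$. Put $U:=\{x\in P:|x-x_0|<\rho\}$. For $(x,r)\in U\times[r_0,\infty)$, let $Z(x,r)$ be the nonempty set of maximizers of $g-r|\cdot-x|^2$ on $P$. If $z\in Z(x,r)$, then
\[
r|z-x|^2\le g(z)-g(x_0)+r|x_0-x|^2\le2r\rho^2,
\]
so $z\in N$. Also, with $p:=2r(z-x)$,
\begin{equation}\label{prox}
g(v)\le g(z)+\langle p,v-z\rangle+r|v-z|^2\quad\text{for all }v\in P .
\end{equation}
The right-hand side is strictly convex in $v$, and equality holds on $Z(x,r)$. Hence any two distinct points of $Z(x,r)$ are the ends of a bridge. By $(i)$, $m$ takes a single value $\mu(x,r)$ on $Z(x,r)$.

We claim that $\mu$ is locally constant. Otherwise there are $(x_k,r_k)\to(x,r)$ in $U\times[r_0,\infty)$ with $\mu(x_k,r_k)\ne\mu(x,r)$ for all $k$. Pick $z_k\in Z(x_k,r_k)$ and, passing to a subsequence, assume $z_k\to z$. Comparing $z_k$ with the competitor $z$ gives $\liminf_kg(z_k)\ge g(z)$. Thus $g(z_k)\to g(z)$, and $z\in Z(x,r)$. Moreover, $p_k:=2r_k(z_k-x_k)\to p:=2r(z-x)$. We shall find one point $w$ that is joined by bridges both to $z$ and to $z_k$, for all large $k$.

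The function $h(v):=g(v)-g(z)-\langle p,v-z\rangle$ has the same bridges as $g$. It takes a positive value somewhere, because $z\in N$. The quotient
\[
\frac{h(v)}{|v-z|+|v-z|^2},\qquad v\in P\setminus\{z\},
\]
is usc, and it is at most $r|v-z|$ by (\ref{prox}). It therefore attains a maximum $\varepsilon>0$ at some $w\ne z$. So
\[
h\le\vartheta:=\varepsilon\big(|\cdot-z|+|\cdot-z|^2\big)\ \text{ on }P,\qquad h(z)=\vartheta(z)=0,\qquad h(w)=\vartheta(w)>0 .
\]
Since $\vartheta$ is strictly convex, $[z,w]$ is a bridge. For $0<t<1$, put
\[
D_k(t):=h((1-t)z_k+tw)-(1-t)h(z_k)-th(w).
\]
Inequality (\ref{prox}) at $z_k$ gives
\begin{equation}\label{small}
D_k(t)\le t\big(\langle p_k-p,w-z_k\rangle+r_kt|w-z_k|^2+h(z_k)-h(w)\big).
\end{equation}
The inequality $h\le\vartheta$ and the strong convexity of $\vartheta$ give
\begin{equation}\label{large}
D_k(t)\le(1-t)\big(\vartheta(z_k)-h(z_k)-\varepsilon t|w-z_k|^2\big).
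\end{equation}
Choose $\tau\in(0,1)$ with $r\tau|w-z|^2<h(w)$, and note that $h(z_k)\to0$ and $\vartheta(z_k)\to0$. For large $k$, (\ref{small}) shows that $D_k<0$ on $(0,\tau]$, and (\ref{large}) shows that $D_k<0$ on $[\tau,1)$. Thus $[z_k,w]$ is a bridge, and $m(z_k)=m(w)=m(z)$. This contradiction proves the claim.

Since $U\times[r_0,\infty)$ is connected, $\mu$ is constant. For $x\in U$ and $z_r\in Z(x,r)$ we have $g(z_r)\ge g(x)+r|z_r-x|^2$. Hence $z_r\to x$ and $g(z_r)\to g(x)$ as $r\to\infty$. By $(ii)$, $m(x)$ equals the constant $\mu$, so $m$ is constant on $U$.

Finally, let $[x,a)\subset N$ and $a_t:=a+t(x-a)$. By the first part, $m(a_t)=m(x)$ for $0<t\le1$. If $\limsup_{t\downarrow0}g(a_t)=g(a)$, then $(ii)$ gives $m(a)=m(x)$. Otherwise the usc function $t\mapsto(g(a_t)-g(a))/t$ tends to $-\infty$ as $t\downarrow0$, so it has a smallest maximizer $t_0$ in $(0,1]$. Then $[a,a_{t_0}]$ is a bridge, and $(i)$ gives the same conclusion.
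\end{dem}

\section{Exact minimax theorem}\label{s4}

We call a polytope $P\subset A$ \emph{rigid} if the gap $\gamma_P:=\delta_P(f(\cdot,y))$ is the same for all $y\in B$, and every segment contained in $\{\gamma_P>0\}$ is neutral. Rigid polytopes $Q\subset B$ are defined symmetrically, with the gap $\eta_Q:=\delta_Q(-f(x,\cdot))$. The first lemma is the core of the converse.

\begin{lem}\label{nec}
Assume that (\ref{mm}) holds for all $x^*,y^*$ on every product of segments. Then every polytope in $A$ or in $B$ is rigid.
\end{lem}

\begin{dem}
By symmetry, it suffices to consider a polytope $P\subset A$. Fix distinct $y_0,y_1\in B$ (there is nothing to prove if $B$ is a singleton), and put $y_t:=(1-t)y_0+ty_1$. For $x\in P$ and $q\in\R$, define
\[
\psi(x,q):=\min_{t\in[0,1]}\{f(x,y_t)+qt\},\qquad g_q(x):=\max_{s\in[0,1]}\{\psi(x,q+s)-s^2/2\}.
\]
The function $\psi$ is usc in $x$, and it is concave, non-decreasing and $1$-Lipschitz in $q$. So it is jointly usc, and each $g_q$ is usc. By (\ref{reg}), the function $q\mapsto g_q(x)$ has a derivative $m_q(x)\in[0,1]$, and
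\begin{equation}\label{taylor}
-d^2/2\le g_{q+d}(x)-g_q(x)-m_q(x)\,d\le0\quad\text{for all }d\in\R .
\end{equation}

\emph{Step 1. If $\ell$ is affine on $[a,b]\subset P$ and $g_q\le\ell$ there, with equality at $a$ and $b$, then $m_q(a)=m_q(b)$.} By the Hahn--Banach theorem, an affine function on a segment agrees, up to a constant, with a continuous linear functional. So the hypothesis gives, for all $q'\in\R$,
\[
\omega(q'):=\max_{x\in[a,b]}\{\psi(x,q')-\ell(x)\}=\min_{t\in[0,1]}\Big\{\max_{x\in[a,b]}\{f(x,y_t)-\ell(x)\}+q't\Big\}.
\]
Thus $\omega$ is concave, and so is $\tilde\omega(q')=\max_{x\in[a,b]}\{g_{q'}(x)-\ell(x)\}$. The differentiable function $q'\mapsto g_{q'}(a)-\ell(a)$ lies below $\tilde\omega$ and touches it at $q$. Hence every supergradient of $\tilde\omega$ at $q$ equals $m_q(a)$. For the same reason it equals $m_q(b)$.

\emph{Step 2. Proposition \ref{prop} applies to $g_q$ and $m_q$.} Condition $(i)$ follows from Step 1. For $(ii)$, let $z_k\to z$ and $g_q(z_k)\to g_q(z)$, and let $\bar m$ be a cluster point of the bounded sequence $m_q(z_k)$. By (\ref{taylor}) and the upper semicontinuity of $g_{q+d}$,
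\[
g_q(z)+\bar m\,d-d^2/2\le g_{q+d}(z)\le g_q(z)+m_q(z)\,d\quad\text{for all }d\in\R .
\]
Therefore $\bar m=m_q(z)$.

\emph{Step 3. The gap $\delta_Pg_q$ does not depend on $q$.} We show that
\begin{equation}\label{gap}
\delta_Pg_{q+d}(x)\ge\delta_Pg_q(x)-d^2/2\quad\text{for all }x\in P\text{ and }q,d\in\R .
\end{equation}
We may suppose that $\delta_Pg_q(x)>0$. Write $x=\sum_i\lambda_ix_i$ as in Lemma \ref{hull}$(ii)$ for $g_q$. Let $a_i$ be the first point of $[x,x_i]$ at which $\delta_Pg_q$ vanishes. Proposition \ref{prop} gives $m_q(x)=m_q(a_i)$. Step 1, with $\ell=\cav_Pg_q$ on $[a_i,x_i]$, gives $m_q(a_i)=m_q(x_i)$. The first-order terms in (\ref{taylor}) therefore cancel, and
\[
\delta_Pg_{q+d}(x)\ge\sum_i\lambda_ig_{q+d}(x_i)-g_{q+d}(x)\ge\sum_i\lambda_ig_q(x_i)-g_q(x)-d^2/2 .
\]
This is (\ref{gap}). Exchanging $q$ and $q+d$, we obtain $|\delta_Pg_{q+d}-\delta_Pg_q|\le d^2/2$. So $q\mapsto\delta_Pg_q(x)$ has zero derivative everywhere. Let $\gamma$ denote the common gap.

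\emph{Step 4. Return to $f$.} Let $[x,x']\subset\{\gamma>0\}$. Proposition \ref{prop} gives $m_q(x)=m_q(x')$ for every $q$, so $g_q(x)-g_q(x')$ does not depend on $q$. Since $f$ is lsc in the second variable, $\psi(\cdot,q)\uparrow f(\cdot,y_0)$ as $q\to+\infty$, and $\psi(\cdot,q)-q\uparrow f(\cdot,y_1)$ as $q\to-\infty$. It follows that, pointwise on $P$,
\[
g_q\uparrow f(\cdot,y_0)\ \text{ as }q\to+\infty,\qquad g_q-q-\tfrac12\uparrow f(\cdot,y_1)\ \text{ as }q\to-\infty .
\]
Hence $f(\cdot,y_0)$ and $f(\cdot,y_1)$ both have gap $\gamma$, and
\[
f(x,y_0)-f(x',y_0)=f(x,y_1)-f(x',y_1).
\]
Since $y_0$ and $y_1$ were arbitrary, $P$ is rigid.
\end{dem}

The second lemma goes in the opposite direction.

\begin{lem}\label{suf}
If $P\subset A$ and $Q\subset B$ are rigid polytopes, then (\ref{mm}) holds for all $x^*,y^*$.
\end{lem}

\begin{dem}
Linear terms change neither the gaps nor the neutral sets, so we may take them to be zero. Put
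\[
K(x,y):=f(x,y)+\gamma_P(x)-\eta_Q(y).
\]
Then $K(\cdot,y)=\cav_Pf(\cdot,y)-\eta_Q(y)$ is concave and continuous. Likewise, $K(x,\cdot)$ is convex and continuous. The saddle points of $K$ thus form a product $P_0\times Q_0$ of nonempty compact convex sets. Let $\bar x$ and $\bar y$ be extreme points of $P_0$ and $Q_0$.

Suppose that $\gamma_P(\bar x)>0$. By Lemma \ref{hull}, $\bar x$ is the midpoint of a nondegenerate segment $I\subset\{\gamma_P>0\}$ on which $K(\cdot,\bar y)$ is affine. This function is maximal at $\bar x$, so it is constant on $I$. Since $I$ is neutral, $K(x,\cdot)=K(\bar x,\cdot)$ for all $x\in I$. Hence $I\subset P_0$, contrary to the choice of $\bar x$.

Therefore $\gamma_P(\bar x)=0$, and symmetrically $\eta_Q(\bar y)=0$. For all $x\in P$ and $y\in Q$ we get
\[
f(x,\bar y)\le K(x,\bar y)\le K(\bar x,\bar y)=f(\bar x,\bar y)\le K(\bar x,y)\le f(\bar x,y),
\]
so $(\bar x,\bar y)$ is a saddle point of $f$.
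\end{dem}

We can now answer the first question.

\begin{theo}\label{main}
For a function $f:A\times B\to\R$ satisfying (\ref{sc}), the following assertions are equivalent:

$(i)$ $f$ is stable.

$(ii)$ Equality (\ref{mm}) holds for all $x^*,y^*$ whenever $P$ and $Q$ are segments.

$(iii)$ All the bridges of the functions $f(\cdot,y)$, $y\in B$, and $-f(x,\cdot)$, $x\in A$, are neutral.

$(iv)$ All the polytopes in $A$ and in $B$ are rigid.
\end{theo}

\begin{dem}
The implication $(i)\Rightarrow(ii)$ is trivial, and $(ii)\Rightarrow(iv)$ is Lemma \ref{nec}.

$(iv)\Rightarrow(i)$. We may take the linear terms to be zero and, by symmetry, $P$ to be compact. Suppose that $\sup_P\inf_Qf<c<\inf_Q\sup_Pf$. By compactness and (\ref{sc}), there is a finite set $T\subset Q$ with $\min_{y\in T}f(x,y)<c$ for all $x\in P$. For the same reasons, there is a finite set $S\subset P$ with $\max_{x\in S}f(x,y)>c$ for all $y\in\co T$. By Lemma \ref{suf}, $f$ has a saddle point on $\co S\times\co T$. Its value is both smaller and larger than $c$, which is absurd.

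$(iv)\Rightarrow(iii)$. If $P=[a,b]$ is a bridge of some $f(\cdot,y_0)$, then $\gamma_P>0$ on $(a,b)$, so $(a,b)$ is neutral. For $y,y'\in B$, the function
\[
f(\cdot,y)-f(\cdot,y')=\cav_Pf(\cdot,y)-\cav_Pf(\cdot,y')
\]
is continuous on $P$ and constant on $(a,b)$. Hence $P$ is neutral. The other variable is symmetric.

$(iii)\Rightarrow(ii)$. Let $P\subset A$ be a segment and let $y,y'\in B$. A point $x$ with $\delta_P(f(\cdot,y))(x)>0$ lies in a bridge $[a,b]$ as in Lemma \ref{hull}$(iii)$. On this bridge $f(\cdot,y')-f(\cdot,y)$ is constant. Writing $x$ as a convex combination of $a$ and $b$, we deduce that $\delta_P(f(\cdot,y'))(x)\ge\delta_P(f(\cdot,y))(x)$. At the other points of $P$ this inequality is trivial. Exchanging $y$ and $y'$ shows that the two gaps coincide. Every segment on which the gap is positive lies in a bridge, so $P$ is rigid. The same holds for segments in $B$, and Lemma \ref{suf} applies.
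\end{dem}

Stable functions need not be concave-convex or separable, and they need not satisfy Sion's hypothesis.

\begin{exam}
Let $A=B=\R$. Take a nonconstant $C^2$ function $\phi$ that vanishes on $(-\infty,0]$, with $|\phi|,|\phi''|\le1$. Take any lsc function $\beta:\R\to[0,\infty)$ that vanishes on $[0,\infty)$, and put
\[
f(x,y):=\phi(x)\phi(y)-x^2+y^2-\beta(x)+\beta(y).
\]
The concave function $f(\cdot,y)+\beta$ majorizes $f(\cdot,y)$ and agrees with it on $[0,\infty)$. So every bridge of $f(\cdot,y)$ lies in the neutral set $(-\infty,0]$. The same holds for $-f(x,\cdot)$, and $f$ is stable. For $\beta(t)=10\max\{0,1-|t+1|\}$, the values at $-2,-1,0$ show that no $f(\cdot,y)$ is quasiconcave and no $f(x,\cdot)$ is quasiconvex.
\end{exam}

Neither the passage to subsets nor the semicontinuity can be omitted from the converse.

\begin{exam}
$(a)$ Let $f(x,y):=xy^2$ on $[-1,1]^2$, with perturbation $-px-qy$. The minimization may be restricted to $qy\ge0$, and the substitution $s=y^2$ gives the concave-convex function $xs-px-|q|\sqrt s$. So (\ref{mm}) holds for $P=A$, $Q=B$ and all linear terms. Yet $[0,1]$ is a bridge of $-f(-1,\cdot)$ that is not neutral.

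$(b)$ On $[0,1]^2$, let $f(x,0):=1+x^2$ and $f(x,y):=0$ for $y>0$, so that $f(x,\cdot)$ is not lsc. Unless $Q=\{0\}$, the point $y=0$ affects neither side of (\ref{mm}), so (\ref{mm}) always holds. Yet $[0,1]$ is a bridge of $f(\cdot,0)$ that is not neutral.
\end{exam}

The first consequence is the converse of the classical theorem.

\begin{cor}\label{conv}
Let $f$ be stable.

$(i)$ If neither $A$ nor $B$ contains a nondegenerate neutral segment, then $f$ is concave-convex.

$(ii)$ If $f(x,\cdot)$ is convex for one $x\in A$, then it is convex for all $x\in A$.

$(iii)$ If $A$ and $B$ are compact, then $f(x,y)=K(x,y)-\gamma(x)+\eta(y)$, where $K$ is concave-convex and $\gamma,\eta$ are finite and nonnegative.
\end{cor}

\begin{dem}
Under the hypothesis of $(i)$ there are no bridges, and Lemma \ref{hull}$(iii)$ applies. Assertion $(ii)$ holds because $\eta_Q$ does not depend on $x$. For $(iii)$, let $\gamma(x)$ be the supremum of $\gamma_P(x)$ over the polytopes $P\subset A$ containing $x$, and define $\eta$ likewise. Then $f(\cdot,y)+\gamma=\cav_Af(\cdot,y)$ is concave, and it is finite because $f(\cdot,y)$ is bounded above. Symmetrically, $f(x,\cdot)-\eta$ is finite and convex. Take $K:=f+\gamma-\eta$.
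\end{dem}

Next we characterize the programs for which Lagrangian duality holds for all data. Let $\varphi_0,\ldots,\varphi_k:B\to\R$ be lsc, put $\varphi:=(\varphi_1,\ldots,\varphi_k)$, and let $L(\lambda,y):=\varphi_0(y)+\langle\lambda,\varphi(y)\rangle$ for $\lambda\in\R^k_+$. As usual, $\inf\emptyset=+\infty$.

\begin{cor}\label{lag}
The equality
\begin{equation}\label{dual}
\inf_{y\in Q,\ \varphi(y)\le u}\{\varphi_0(y)-\langle y^*,y\rangle\}
=\sup_{\lambda\in\R^k_+}\inf_{y\in Q}\{L(\lambda,y)-\langle\lambda,u\rangle-\langle y^*,y\rangle\}
\end{equation}
holds for all $u\in\R^k$, $y^*\in Y^*$ and nonempty compact convex $Q\subset B$ if and only if $\varphi$ is constant on every bridge of every function $-L(\lambda,\cdot)$, $\lambda\in\R^k_+$. When $\varphi$ is constant on no nondegenerate segment, this means that $\varphi_0,\ldots,\varphi_k$ are all convex.
\end{cor}

\begin{dem}
The function $L$ is affine in $\lambda$, and the neutral subsets of $B$ are those on which $\varphi$ is constant. By Theorem \ref{main}, the condition on bridges is therefore equivalent to the stability of $L$. Stability gives (\ref{dual}) on taking $P=\R^k_+$.

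Conversely, assume (\ref{dual}). Fix $y^*$ and a segment $Q$, and let $v(u)$ be the left-hand side. By (\ref{dual}), $v$ is convex, and it is finite on its nonempty domain $\dom v$. For any segment $P\subset\R^k_+$, possibly a singleton, the definition of $v$ gives
\[
\inf_{y\in Q}\max_{\lambda\in P}\{L(\lambda,y)-\langle\lambda,u\rangle-\langle y^*,y\rangle\}
=\inf_{u'\in\dom v}\max_{\lambda\in P}\{v(u')+\langle\lambda,u'-u\rangle\}.
\]
Apply the classical theorem on the right, and then use this identity for singletons. We obtain Theorem \ref{main}$(ii)$ for $L$.

For the last assertion, the condition says that every $L(\lambda,\cdot)$ is convex. Taking $\lambda=0$, and then letting one coordinate of $\lambda$ tend to $+\infty$, shows that every $\varphi_i$ is convex.
\end{dem}

We finish this section by locating the points at which Moreau's identity is needed. Let $A_c$ and $B_c$ be the sets of points of $A$ and $B$ that have no neutral neighborhood. In the biconjugates below, $-f(\cdot,y)$ and $f(x,\cdot)$ are extended by $+\infty$ outside $A$ and $B$.

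\begin{cor}\label{moreau}
Let $A\subset\R^n$ and $B\subset\R^m$ be open and convex, and let $f$ be separately continuous. Then $f$ is stable if and only if
\[
(-f(\cdot,y))^{**}(x)=-f(x,y)\ \text{ on }A_c\times B,\qquad (f(x,\cdot))^{**}(y)=f(x,y)\ \text{ on }A\times B_c .
\]
In particular, a real-analytic function is stable if and only if it is concave-convex or separable.
\end{cor}

\begin{dem}
Let $f$ be stable and $x\in A_c$. If a polytope $P\subset A$ is a neighborhood of $x$, then $\gamma_P(x)=0$, since otherwise a ball around $x$ would be neutral. Every finite subset of $A$ lies in such a polytope, so $\cav_Af(\cdot,y)$ equals $f(x,y)$ at $x$. This concave function is finite at an interior point, so it has a supergradient there. Thus $f(\cdot,y)$ has an affine majorant that is exact at $x$, which gives the first identity. The second is symmetric.

Conversely, the first identity cannot hold at an inner point of a bridge of $f(\cdot,y)$. So every such point has a neutral neighborhood. The open segment is then neutral by connectedness, and the closed one by continuity. The other variable is symmetric, and Theorem \ref{main} applies.

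Finally, let $f$ be analytic. If some nonempty open set is neutral, then $\nabla^2_{xy}f$ vanishes identically and $f$ is separable. Otherwise $A_c=A$ and $B_c=B$, and the two identities say that $f$ is concave-convex.
\end{dem}

\section{Converse of Sion's theorem}\label{s5}

We now drop the linear terms. In this section $A\subset\R^n$ and $B\subset\R^m$ are open and convex, and $f$ is smooth. Some exceptions to a converse are unavoidable: if $\phi$ is increasing, then $\phi(g(x)+h(y))$ has a saddle point on every product of finite sets, whatever $g$ and $h$. We show that every exception has this last property on some open rectangle.

\begin{theo}\label{sion}
Let $f:A\times B\to\R$ be of class $C^1$, with a saddle point on every product of segments. Then at least one of the following assertions holds:

$(i)$ Every $f(\cdot,y)$ is quasiconcave and every $f(x,\cdot)$ is quasiconvex.

$(ii)$ There are nonempty open sets $U\subset A$, $V\subset B$ such that $f$ has a saddle point on $S\times T$ for all nonempty finite sets $S\subset U$, $T\subset V$.
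\end{theo}

\begin{dem}
Suppose that $(i)$ fails. By symmetry, we may assume that some $f(\cdot,y_0)$ is not quasiconcave. If $\nabla_yf$ vanishes on a product of balls, then $(ii)$ holds there. So we may also assume that the open set $\Omega:=\{\nabla_yf\ne0\}$ is dense in $A\times B$.

\emph{Step 1. A family of segments on which the maximum is attained only at the ends.} On some segment, $f(\cdot,y_0)$ takes a value smaller than both end values. The critical values of a $C^1$ function of one variable form a null set. So the restriction to this segment has a regular value $c_0$ that lies above this small value and below both end values. A component of the set where the restriction is less than $c_0$ is an open segment $(a_0,b_0)$. With $e:=b_0-a_0$, it satisfies
\[
f(a_0,y_0)=f(b_0,y_0)=c_0,\qquad \langle\nabla_xf(a_0,y_0),e\rangle<0<\langle\nabla_xf(b_0,y_0),e\rangle .
\]
Consider the function $t\mapsto f(a+t(b-a),y)$ for $(a,b,y)=(a_0,b_0,y_0)$. For some small $\tau>0$, its derivative is negative on $[0,\tau]$ and positive on $[1-\tau,1]$, and its values on $[\tau,1-\tau]$ are smaller than its value at $0$. These properties persist for nearby triples. Hence $(a_0,b_0,y_0)$ has an open neighborhood $W$ such that, for $(a,b,y)\in W$, the function $f(\cdot,y)$ has no maximizer on $[a,b]$ other than $a$ or $b$, and
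\begin{equation}\label{trans}
\langle\nabla_xf(a,y),e\rangle<0<\langle\nabla_xf(b,y),e\rangle .
\end{equation}
Put $W_0:=\{(a,b,y)\in W:f(a,y)=f(b,y)\}$.

\emph{Step 2. On $W_0$, the vectors $\nabla_yf(a,y)$ and $\nabla_yf(b,y)$ are linearly dependent.} Otherwise there is a short segment $[y^-,y^+]$ with midpoint $y$ along which $f(a,\cdot)$ strictly increases and $f(b,\cdot)$ strictly decreases. We may assume that $(a,b,y')\in W$ for all $y'$ in this segment. Let $(\bar x,\bar y)$ be a saddle point on $[a,b]\times[y^-,y^+]$. By Step 1, $\bar x\in\{a,b\}$. If $\bar x=a$, then $\bar y=y^-$, but
\[
f(b,y^-)>f(b,y)=f(a,y)>f(a,y^-),
\]
so $a$ is not a maximizer. The case $\bar x=b$ is excluded in the same way.

\emph{Step 3. The sublevel sets are locally nested.} By (\ref{trans}) and the implicit function theorem, we can stay in $W_0$ after any small change of $(b,y)$, by moving $a$ slightly in the direction $\pm e$. Likewise, a small change of $(a,y)$ can be compensated by moving $b$. Since $\Omega$ is open and dense, doing both in turn yields $(a_1,b_1,y_1)\in W_0$ with $(a_1,y_1),(b_1,y_1)\in\Omega$. Put $c_1:=f(a_1,y_1)$.

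Near $(y_1,c_1)$, define a $C^1$ function $\sigma$ by
\[
f(b_1+\sigma(y,c)e,\,y)=c,\qquad\sigma(y_1,c_1)=0 .
\]
Its gradient $\nabla_y\sigma(y,c)$ is a nonzero multiple of $\nabla_yf(b_1+\sigma(y,c)e,y)$. By Step 2, for $(x,y,c)$ near $(a_1,y_1,c_1)$,
\begin{equation}\label{par}
f(x,y)=c\ \Longrightarrow\ \nabla_y\sigma(y,c)\text{ and }\nabla_yf(x,y)\text{ are nonzero and parallel.}
\end{equation}
Choose coordinates $y=(\xi,\zeta)\in\R^{m-1}\times\R$ centered at $y_1$ with $\partial_\zeta f(a_1,y_1)>0$. Then $\partial_\zeta\sigma(y_1,c_1)\ne0$. Fix a small $\kappa>0$. Then choose an open neighborhood $U$ of $a_1$, an open ball $\Xi$ around $0\in\R^{m-1}$ and an open interval $C\ni c_1$ so small that, on $U\times\Xi\times[-\kappa,\kappa]\times C$, implication (\ref{par}) holds and
\[
\partial_\zeta f>0,\qquad\partial_\zeta\sigma\ne0,\qquad f(x,\xi,-\kappa)<c<f(x,\xi,\kappa).
\]
Put $V:=\Xi\times(-\kappa,\kappa)$ and fix $c\in C$. For each $x\in U$, the level set $\{y\in V:f(x,y)=c\}$ is the graph of a $C^1$ function on $\Xi$. By (\ref{par}), $\sigma(\cdot,c)$ is constant on this graph. Since $\sigma$ is strictly monotone in $\zeta$, two such graphs that meet must coincide. As $\Xi$ is connected, of any two distinct graphs one lies below the other. Therefore the sets
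\[
\{y\in V:f(x,y)<c\},\qquad x\in U,
\]
are totally ordered by inclusion. This remains true when we shrink $U$ and $V$ so that $f(U\times V)\subset C$.

\emph{Step 4. Conclusion.} Suppose that $\max_S\min_Tf<c<\min_T\max_Sf$ for some nonempty finite $S\subset U$, $T\subset V$. Then $c\in C$. The sets $\{y\in T:f(x,y)<c\}$, $x\in S$, are nonempty and nested, so they have a common point. This contradicts $c<\min_T\max_Sf$, and $(ii)$ follows.
\end{dem}

For $f$ of class $C^2$, alternative $(ii)$ can be excluded by means of the $(n+1)\times(m+1)$ matrix
\[
M_f:=\begin{pmatrix}0&(\nabla_yf)^\top\\ \nabla_xf&\nabla^2_{xy}f\end{pmatrix}.
\]

\begin{cor}\label{generic}
Let $f$ be of class $C^2$, with $\operatorname{rank}M_f\ge3$ on a dense subset of $A\times B$. Then the minimax equality holds on every product of nonempty compact convex subsets of $A$ and $B$ if and only if $f$ is quasiconcave-quasiconvex.

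The rank hypothesis holds for every real-analytic $f$ such that $\operatorname{rank}M_f\ge3$ at one point. If $n,m\ge2$ and $2\le k\le\infty$, it holds on a dense $G_\delta$ subset of $C^k(A\times B)$, endowed with the topology of locally uniform convergence of the derivatives up to order $k$.
\end{cor}

\begin{dem}
Sufficiency is Sion's theorem. For necessity, we show that no nonempty open rectangle $U\times V$ satisfies Theorem \ref{sion}$(ii)$. The rank is at least $3$ on a nonempty open subset of $U\times V$. Neither partial gradient vanishes on a nonempty open part of this subset, since the rank would be at most $1$ there. So we can pick a point $(x_0,y_0)$ of it at which both are nonzero.

At this point there are $u\perp\nabla_xf$ and $v\perp\nabla_yf$ with $u^\top(\nabla^2_{xy}f)v\ne0$. Indeed, otherwise $\nabla^2_{xy}f=(\nabla_xf)\alpha^\top+\beta(\nabla_yf)^\top$ for some vectors $\alpha,\beta$, and then $\operatorname{rank}M_f\le2$. Take $C^2$ curves $x(s)$ and $y(t)$ through $x_0$ and $y_0$, with initial velocities $u$ and $v$, along which $f(\cdot,y_0)$ and $f(x_0,\cdot)$ are constant. The function
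\[
G(s,t):=f(x(s),y(t))-f(x_0,y_0)
\]
vanishes on both axes, and $\partial_s\partial_tG(0,0)\ne0$. So $G(s,t)/(st)$ has a constant nonzero sign for small $s,t\neq0$. For small $\varepsilon>0$, the function $f$ thus has no saddle point on $\{x(\pm\varepsilon)\}\times\{y(\pm\varepsilon)\}\subset U\times V$.

If $f$ is analytic, a $3\times3$ minor of $M_f$ that is nonzero at one point is nonzero on a dense set. Finally, let $n,m\ge2$ and fix a countable dense set of points of $A\times B$. At each of them, the condition $\operatorname{rank}M_f\ge3$ is open in $f$. It is also dense, because adding small linear and bilinear terms to $f$ perturbs freely all the entries of $M_f$ except the zero corner. Baire's theorem completes the proof.
\end{dem}

\end{document}
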